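# Rank and Number of Atoms of Truncated Combinatorial Moment Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a truncated moment matrix of small rank on a grid must come from a linear combination of few grid points. The field is arbitrary, and neither positivity nor flatness is assumed. On the 0/1 cube, if the moment matrix of order $t$ has rank $r<\binom{2t}{t}$, then the moment sequence has a unique shortest decomposition, with fewer than $2^{2t-1}$ points. These points solve every quadratic equation whose linearization the sequence satisfies. If $r\le c^t$ with $c<4$ fixed, their number is at most $(1+e^{-\Omega(t)})r$. When the number of variables is unrestricted, the bound $\binom{2t}{t}$ and the base 4 are optimal. We prove the corresponding sharp results for rectangular moment matrices of total degree at least $q$ on grids with $q$ points on each axis. The proof extends the sequence one moment at a time by a majority vote. It also gives optimal soundness bounds for the multiplication test for Reed–Muller codes.

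## 1 Introduction

A recurring task in polynomial optimization is to decide whether the vector returned by a relaxation comes from actual points. We study it for a grid $S=S_1\times\dots\times S_n$, where the $S_i$ are subsets of a field $\mathbb K$, all of the same size $q\ge2$.

Let $\mathcal I$ be the ideal generated by the polynomials $h_i=\prod_{a\in S_i}(x_i-a)$. Its standard monomials have exponents in $\mathcal B=\{0,\dots,q-1\}^n$. Let $\mathcal B_D$ consist of the $\beta\in\mathcal B$ of degree $|\beta|=\sum_i\beta_i\le D$. Every $y\in\mathbb K^{\mathcal B_D}$ has a *decomposition*

$$y=\sum_{v\in X}\mu_v\,(v^\beta)_{\beta\in\mathcal B_D},\qquad X\subseteq S,\quad \mu_v\in\mathbb K\setminus\{0\}.\tag{1}$$

The points of $X$ are its *atoms*. The *weight* $w(y)$ is the least possible number of atoms.

For a polynomial $f$ of degree at most $D$, define $L_y(f)$ by reducing $f$ modulo $\mathcal I$ and replacing each $x^\beta$ by $y_\beta$. For $s+t\le D$, the *truncated combinatorial moment matrix* is

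$$M_{s,t}(y)=\big(L_y(x^{\beta+\gamma})\big)_{\beta\in\mathcal B_s,\ \gamma\in\mathcal B_t},\qquad M_t(y)=M_{t,t}(y).$$

Without truncation, rank and weight coincide. Indeed, for $y\in\mathbb K^{\mathcal B}$, Laurent [17, Lemma 16] factors the full matrix through the invertible Zeta matrix $Z=(v^\beta)_{\beta\in\mathcal B,v\in S}$:

$$M_{\mathcal B}(y)=Z\,\mathrm{diag}(Z^{-1}y)\,Z^T.\tag{2}$$

This identity holds over any field. Our question is how much of the equality between rank and weight survives truncation.

**Semidefinite methods.** Over $\mathbb R$, a positive semidefinite flat moment matrix comes from a measure, by the theorem of Curto and Fialkow [5]. For $q=2$, Laurent [17, Theorems 35 and 39] proves a combinatorial flat extension theorem. She also shows that $M_t(y)\succeq0$ and $\operatorname{rank}M_s(y)\le\sum_{i=1}^s\binom ti$, for some $1\le s\le t$, give a representing measure. Without grid equations, Blekherman [3] and Lasserre [16] give sufficient rank bounds that are linear in $t$. These arguments rely on positivity or flatness.

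**Coding methods.** When $S=\mathbb F_q^n$, the weight is a distance to a Reed–Muller code, and the closest earlier results come from testing these codes.

- For $q=2$, Dinur and Guruswami [7] show that weight at least $2^{D/2}$ forces $\operatorname{rank}M_{D/4,3D/4}(y)=\Omega(2^{D/4})$.
- For $q=3$ and large $t$, weight above $3^{t/2}$ forces $\operatorname{rank}M_t(y)\ge3^{t/9}$ [11, Lemma 3.4].
- Harsha and Srinivasan [13] extend the method to every prime $q$.

These proofs use local testing theorems over finite fields and lose a constant factor in the exponent. We obtain the exact bounds, over every field.

### 1.1 Preliminaries: Down-sets and digit sums

Write $\beta\preceq\gamma$ for the componentwise order. A *down-set* is a set closed under going down in this order. The notations $\Gamma_{\le u}$ and $\Gamma_{=u}$ restrict a set $\Gamma$ by degree.

We identify a nonnegative integer $j$ with its vector of digits in base $q$, least significant first. Thus $|j|$ is its digit sum, $\mathcal B=[0,q^n)$, and every interval $[0,w)$ is a down-set. Put $N_u(w)=|[0,w)_{\le u}|$.

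**Definition 1.** For $k=a(q-1)+b$ with $0\le b\le q-2$, set

$$W_k=(b+1)q^a,\qquad Q_k=[0,W_k)=\{0,\dots,q-1\}^a\times\{0,\dots,b\}.$$

Fix integers $1\le s\le t$ with $D=s+t\ge q$. For a finite set $\Gamma$ of exponents, set

$$\Phi(\Gamma)=|\Gamma_{\le s}|+|\Gamma_{\le t}|-|\Gamma|,\qquad \varphi(w)=\Phi([0,w)),\qquad \rho_k=\varphi(W_k)\quad(0\le k\le D).$$

The top element of the box $Q_k$ is its only element of degree $k$, and $W_{k+q-1}=qW_k$. Reflecting the box shows that

$$\rho_k=|\{\beta\in Q_k: k-t\le|\beta|\le s\}|.\tag{3}$$

**Example 2.** For $q=2$ we have $W_k=2^k$ and $\rho_k=\sum_{i=k-t}^s\binom ki$, so $\rho_D=\binom{s+t}{s}$. For $q=3$ and $s=t$, the number $\rho_D$ is the coefficient of $z^t$ in $(1+z+z^2)^t$.

We use three classical results. A *box* is a set $\{\beta:u\preceq\beta\preceq v\}$.

**Theorem 3.**

**(i)** (Clements and Lindström [4]) *Let $\Gamma\subseteq\mathcal B$ be a down-set. In each degree $u$, take the $|\Gamma_{=u}|$ smallest integers of $\mathcal B$ of that degree. The resulting set, called the compression of $\Gamma$, is a down-set.*

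**(ii)** (FKG inequality [9]) *The average of a nonincreasing function over a nonempty down-set of a box is at least its average over the box.*

**(iii)** (Daykin [6]) *Subsets $E,E'$ of a box satisfy $|E||E'|\le|E\wedge E'||E\vee E'|$. Here $E\wedge E'$ and $E\vee E'$ consist of the componentwise minima and maxima of pairs from $E\times E'$.*

**Lemma 4.** *Let $\Gamma\subseteq\mathcal B$ be a down-set with compression $C$.*

**(i)** *If $j\notin C$, then every element of $C$ of degree at least $|j|$ is smaller than $j$.*

**(ii)** *$|\Gamma_{\le u}|\ge N_u(|\Gamma|)$ for all $u$. In particular, $\Phi(\Gamma)\ge\varphi(|\Gamma|)$.*

PROOF. (i) Suppose that $j'\in C$, $j'>j$ and $|j'|\ge|j|$. Lower the digits of $j'$, starting from the least significant one, until the degree is $|j|$. The result $j''$ lies in $C$. Comparing at the most significant position where $j$ and $j'$ differ gives $j''\ge j$. Since $C$ is an initial segment in each degree, $j\in C$, a contradiction.

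(ii) Let $w=|\Gamma|$. If $C$ contains $[0,w)_{\le u}$, we are done. Otherwise, by (i), all elements of $C$ of degree above $u$ lie in $[0,w)$. So there are at most $w-N_u(w)$ of them. ∎

The function $\varphi$ is not monotone, and it is negative for large $w$. What matters is that it stays large on an interval whose endpoints have ratio at least $q$.

**Lemma 5.** *Let $0\le k\le D-q+1$.*

**(i)** *$\varphi(w)\ge\rho_k$ for $W_k\le w\le W_D$. Moreover, $\rho_{D-q+1}=\rho_D$.*

**(ii)** *$\varphi(w)\ge w\rho_k/W_k$ for $w\le W_k$.*

**(iii)** *A down-set $\Gamma\subseteq\mathcal B$ with $\Phi(\Gamma)<\rho_k$ and $|\Gamma_{=s}|<\rho_D$ has fewer than $W_k$ elements.*

PROOF. We have $\Phi(\Gamma)=\sum_{\beta\in\Gamma}\psi(|\beta|)$, where $\psi(u)$ equals $1$ for $u\le s$, $0$ for $s<u\le t$, and $-1$ for $u>t$. The function $\psi$ is nonincreasing, so Theorem 3 (ii) applied to $Q_k$ gives (ii).

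(i) Note that $\psi(D+1-u)=-\psi(u)$. Let $P$ be a box with corners $u\preceq v$. Pairing $\beta$ with $u+v-\beta$ gives $\Phi(P)\ge0$ if $|u|+|v|\le D+1$, and $\Phi(P)=0$ if $|u|+|v|=D+1$. In both cases every down-set of $P$ has $\Phi\ge0$, by Theorem 3 (ii).

Write $k=a(q-1)+b$ and $D=a'(q-1)+b'$ as in Definition 1, so that $a<a'$. Cut $[W_k,W_D)$ at the powers of $q$. Each piece is a box:

- $[W_k,q^{a+1})$ has $|u|+|v|=k+q$;
- $[q^c,q^{c+1})$, for $a<c<a'$, has $|u|+|v|=(c+1)(q-1)+1$;
- $[q^{a'},W_D)$, if nonempty, has $|u|+|v|=D+1$.

All these numbers are at most $D+1$. The interval $[W_k,w)$ meets each piece in a down-set, so $\varphi(w)\ge\varphi(W_k)$. If $k=D-q+1$, only the first and last pieces occur, and both have $\Phi=0$.

(iii) Suppose that $|\Gamma|\ge W_k$, and let $C$ be the compression of $\Gamma$. By (3), $Q_D$ has $\rho_D$ elements of degree $s$, so one of them is not in $C$. By Lemma 4 (i), all elements of $C\setminus Q_D$ have degree below $s$.

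Remove these elements one at a time, in order of decreasing degree. Each removal leaves a down-set and lowers $\Phi$. The last set has at most $W_D$ elements. Hence some set in the sequence has size between $W_k$ and $W_D$, and has $\Phi<\rho_k$. This contradicts (i) and Lemma 4 (ii). ∎

### 1.2 Preliminaries: Interpolation on a grid

For $X\subseteq S$, let $H_u(X)\subseteq\mathbb K^X$ be the space of functions given by polynomials of degree at most $u$. Part (i) below is the known bound on generalized Hamming weights [20], [2].

**Lemma 6.**

**(i)** *$\dim H_u(X)\ge N_u(|X|)$. In particular, $H_u(X)=\mathbb K^X$ if $|X|<W_{u+1}$.*

**(ii)** *Two distinct decompositions of $y\in\mathbb K^{\mathcal B_D}$ have at least $W_{D+1}$ atoms together.*

**(iii)** *$\varphi(w(y))\le\operatorname{rank}M_{s,t}(y)\le w(y)$.*

PROOF. (i) The standard monomials of the vanishing ideal of $X$ form a down-set in $\mathcal B$ of size $|X|$. They are linearly independent on $X$. Apply Lemma 4 (ii).

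(ii) The difference of the two decompositions is a nonzero linear relation among evaluations of polynomials of degree at most $D$. Apply (i) to its support.

(iii) A shortest decomposition gives $M_{s,t}(y)=Z_s\,\mathrm{diag}(\mu)Z_t^T$, where $Z_u=(v^\beta)_{\beta\in\mathcal B_u,v\in X}$. Use (i) and Sylvester's rank inequality. ∎

### 1.3 Contents of the paper

Lemma 6 (iii) says nothing about vectors of very large weight. Our main result, Theorem 11, shows that such vectors cannot have small rank:

$$w(y)\ge W_D/q\quad\Longrightarrow\quad \operatorname{rank}M_{s,t}(y)\ge\rho_D .$$

When $n(q-1)>D$, this bound is attained, and so is the bound $\varphi(w)$ for every $w\le W_D/q$. These results are in Section 2.

The extension procedure is the majority voting of Feng and Rao [8], in the form given by Sakata's algorithm [19]; see [14]. In decoding, one knows in advance that the weight is small and concludes that the majority is right. Here nothing is known about the weight. The new step is to show that the number of pivots grows too slowly to cross the interval of Lemma 5 (i).

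Section 3 treats equations and positivity. Some statements there also follow from the Eisenbud–Green–Harris conjecture. A proof of that conjecture in characteristic zero was announced in [18], and the case of products of linear forms is in [1]. Combined with the argument of [3], it gives the measure in Theorem 15 (ii). It also gives the existence of one solution in Corollary 14. That route finds a common zero of the kernel of the moment matrix. It does not give Theorem 11 directly, since on the cube the kernel of $M_t(y)$ can already have no common zero at rank $2^{t+1}-2$. We do not use the conjecture.

Section 4 gives the application to Reed–Muller codes.

## 2 A Short Decomposition from a Small Rank

### 2.1 Approach via pivots

Fix $y\in\mathbb K^{\mathcal B_D}$, and put $r=\operatorname{rank}M_{s,t}(y)$. Choose any extension $\tilde y\in\mathbb K^{\mathcal B}$. It defines a functional $L$ on $\mathbb K[x]$ that vanishes on $\mathcal I$.

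In this subsection and the next, $<$ denotes the graded lexicographic order on $\mathbb Z_+^n$, and $\alpha^+$ is the successor of $\alpha$. We order the rows and columns of the infinite symmetric matrix $M=(L(x^{\beta+\gamma}))$ by $<$. A *corner* of $M$ is given by an initial set of rows and an initial set of columns.

**Definition 7.** The position $(\beta,\gamma)$ is a *pivot* if $\gamma$ is the first column such that, on the columns up to $\gamma$, row $\beta$ is not a linear combination of the earlier rows. Set

$$\Delta_\alpha=\{\beta:\text{ there is a pivot }(\beta,\gamma)\text{ with }\beta+\gamma<\alpha\}.$$

A finite set $\Gamma$ is *paired* if each $\beta\in\Gamma$ occurs in a pivot $(\beta,\gamma)$ with $\gamma\in\Gamma$. A monic polynomial $f$ with leading monomial $x^\beta$ is *$\alpha$-valid* if $L(fx^\gamma)=0$ whenever $\beta+\gamma<\alpha$.

**Lemma 8.**

**(i)** *The rank of a corner is the number of pivots in it. The set of pivots is symmetric, with at most one pivot in each row and column.*

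**(ii)** *$\Delta_\alpha$ is a paired down-set contained in $\mathcal B$. It depends only on the values $L(x^{\alpha'})$ with $\alpha'<\alpha$.*

**(iii)** *Every paired set $\Gamma$ satisfies $\Phi(\Gamma)\le r$.*

PROOF. (i) The rank of a corner counts its rows that are independent of the earlier ones. These are the rows with a pivot in the corner. Hence the ranks of the corners determine the pivots, and the symmetry of $M$ gives the symmetry of the pivots. A row has at most one pivot by definition.

(ii) The exponents $\gamma$ with $\beta+\gamma<\alpha$ form an initial set. So $\beta\notin\Delta_\alpha$ exactly when some $\alpha$-valid polynomial has leading monomial $x^\beta$. This condition involves only values of $L$ below $\alpha$. The $h_i$ are $\alpha$-valid, and so are monomial multiples of $\alpha$-valid polynomials. Thus $\Delta_\alpha$ is a down-set in $\mathcal B$. It is paired by symmetry.

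(iii) The pivots define an involution $\pi$ of $\Gamma$. At least $|\Gamma_{\le s}|+|\Gamma_{\le t}|-|\Gamma|$ elements satisfy both $|\beta|\le s$ and $|\pi(\beta)|\le t$. Each of them gives a pivot in the corner with row degrees at most $s$ and column degrees at most $t$. That corner has rank $r$, because reduction modulo $\mathcal I$ does not raise degrees. ∎

We now examine the passage from $\Delta_\alpha$ to $\Delta_{\alpha^+}$. Call $\beta\preceq\alpha$ a *candidate* if neither $\beta$ nor $\alpha-\beta$ lies in $\Delta_\alpha$. Choose $\alpha$-valid polynomials $f,g$ with leading monomials $x^\beta,x^{\alpha-\beta}$. Validity gives

$$L(fx^{\alpha-\beta})=L(fg)=L(x^\beta g).\tag{4}$$

The common value therefore depends on neither $f$ nor $g$. We call it the *discrepancy* $\varepsilon(\beta)$. A *class* is the set of all candidates with a given discrepancy.

**Lemma 9.**

**(i)** *$\Delta_{\alpha^+}\setminus\Delta_\alpha$ is the set of candidates with nonzero discrepancy.*

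**(ii)** *Each class is closed under $\beta\mapsto\alpha-\beta$. Candidates that are comparable under $\preceq$ lie in the same class.*

**(iii)** *Changing $L(x^\alpha)$ while keeping the earlier values shifts all discrepancies by the same amount.*

PROOF. (i) If $(\beta,\alpha-\beta)$ is a pivot, its row and column contain no other pivot, so $\beta$ is a candidate. For a candidate, this position is a pivot exactly when no $\alpha$-valid $f$ with leading monomial $x^\beta$ has $L(fx^{\alpha-\beta})=0$.

(ii) The first assertion follows from (4). If $\beta\preceq\beta'$, compute $\varepsilon(\beta')$ using the valid polynomial $x^{\beta'-\beta}f$.

(iii) Validity does not involve $L(x^\alpha)$, and $fx^{\alpha-\beta}$ is monic with leading monomial $x^\alpha$. ∎

**Lemma 10.**

**(i)** *If $\alpha\notin\mathcal B$, then $|\Delta_{\alpha^+}|\le q|\Delta_\alpha|$.*

**(ii)** *Distinct classes $E,E'$ satisfy $|E||E'|\le|\Delta_\alpha|^2$.*

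**(iii)** *The union of $\Delta_\alpha$ with any classes of nonzero discrepancy is a paired down-set in $\mathcal B$.*

PROOF. (i) Choose $i$ with $\alpha_i\ge q$. If $\beta\in\Delta_{\alpha^+}\setminus\Delta_\alpha$, then $\beta$ and $\alpha-\beta$ both lie in $\mathcal B$, so $1\le\beta_i\le q-1$. Replacing $\beta_i$ by $0$ gives an element of the down-set $\Delta_{\alpha^+}$. Its $i$th coordinate is zero, so it lies in $\Delta_\alpha$. This map is at most $(q-1)$-to-one.

For (ii) and (iii), we use the following observation:

$$\text{if }\beta\text{ is a candidate and }\gamma\preceq\beta,\text{ then }\gamma\in\Delta_\alpha\text{ or }\gamma\text{ is in the class of }\beta.\tag{5}$$

Indeed, $\alpha-\gamma\succeq\alpha-\beta$ is not in $\Delta_\alpha$. So if $\gamma\notin\Delta_\alpha$, it is a candidate comparable to $\beta$.

By (5), the union in (iii) is a down-set. It is paired and contained in $\mathcal B$ by Lemma 9 (i), (ii).

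Again by (5), $E\wedge E'\subseteq\Delta_\alpha$. The map $\beta\mapsto\alpha-\beta$ preserves $E$ and $E'$, so it carries $E\vee E'$ onto $E\wedge E'$. Theorem 3 (iii) now gives (ii). ∎

### 2.2 Extension by majority vote

We can now prove the main result.

**Theorem 11.** *Let $1\le s\le t$, $D=s+t\ge q$ and $0\le k\le D-q+1$. Suppose that $y\in\mathbb K^{\mathcal B_D}$ satisfies $r=\operatorname{rank}M_{s,t}(y)<\rho_k$. Then $y$ has a unique shortest decomposition, and*

$$w(y)<W_k,\qquad r\le w(y)\le\frac{W_k}{\rho_k}\,r .$$

*In particular, $r<\rho_D$ implies $w(y)<W_D/q$.*

PROOF. We have $qW_k\le W_D$. Hence Lemmas 4 (ii), 5 (i) and 8 (iii) give, for every extension $\tilde y$:

$$\text{a paired down-set in }\mathcal B\text{ with fewer than }qW_k\text{ elements has fewer than }W_k\text{ elements.}\tag{6}$$

Start with an arbitrary extension. We visit the exponents $\alpha$ of degree above $D$ in increasing order, maintaining the inequality $|\Delta_\alpha|<W_k$. At step $\alpha$ we modify at most the entry $\tilde y_\alpha$. This changes neither $y$ nor any value of $L$ below $\alpha$.

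*The start.* Let $\alpha$ be the first exponent of degree $D+1$. An element of $\Delta_\alpha$ of degree $s$ has its pivot in a column of degree at most $t$. So there are at most $r$ such elements, and $r<\rho_k\le\rho_D$. Also $\Phi(\Delta_\alpha)\le r<\rho_k$. Lemma 5 (iii) gives $|\Delta_\alpha|<W_k$.

*A step with $\alpha\notin\mathcal B$.* We change nothing. By Lemma 10 (i), $|\Delta_{\alpha^+}|<qW_k$. By (6), $|\Delta_{\alpha^+}|<W_k$.

*A step with $\alpha\in\mathcal B$.* If there is no candidate, then $\Delta_{\alpha^+}=\Delta_\alpha$. Otherwise, use Lemma 9 (iii) to choose $\tilde y_\alpha$ so that a largest class has discrepancy zero. By Lemma 10 (ii), every other class has at most $|\Delta_\alpha|<W_k$ elements.

Add these other classes to $\Delta_\alpha$ one at a time. By Lemma 10 (iii), each intermediate set is a paired down-set. One addition takes a set of size below $W_k$ to a set of size below $2W_k\le qW_k$. By (6), the new size is again below $W_k$. The last set is $\Delta_{\alpha^+}$.

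*The end.* All pivots lie in $\mathcal B\times\mathcal B$, so we may stop after degree $2n(q-1)$. The final extension has fewer than $W_k$ pivots. By (2), it has fewer than $W_k$ atoms, and so $w(y)<W_k$.

Since $2W_k\le W_D$, uniqueness follows from Lemma 6 (ii). Lemmas 6 (iii) and 5 (ii) give the inequalities between $r$ and $w(y)$. For the last assertion, take $k=D-q+1$. ∎

### 2.3 Optimality of the bounds

**Proposition 12.** *Assume that $n(q-1)>D$.*

**(i)** *For every $w\le W_D/q$, some $y$ has weight $w$ and $\operatorname{rank}M_{s,t}(y)=\varphi(w)$.*

**(ii)** *Some $y$ has rank $\rho_D$, weight $W_D$, and more than one shortest decomposition.*

PROOF. For a subgrid $G=\prod_iT_i$ with $|T_i|=\alpha_i+1$, consider the divided difference weights

$$\lambda_v=\prod_i\prod_{a\in T_i\setminus\{v_i\}}(v_i-a)^{-1}\qquad(v\in G).$$

The sum $\sum_{v\in G}\lambda_vv^\beta$ is $0$ if $\beta_i<\alpha_i$ for some $i$, and it is $1$ if $\beta=\alpha$.

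(i) Number the elements of each $S_i$, which identifies $S$ with $\mathcal B$. For a down-set $\Gamma$, viewed as a set of points, we have $\dim H_u(\Gamma)=|\Gamma_{\le u}|$. This is because the Newton basis polynomial of index $\beta$ is nonzero exactly at the points $\gamma\succeq\beta$.

Take $G=Q_{D+1}$, with the nondegenerate bilinear form $\sum_v\lambda_vf(v)g(v)$. The spaces $H_s(G)$ and $H_t(G)$ are orthogonal. Reflecting the box shows that their dimensions add up to $|G|$. Thus $H_s(G)=H_t(G)^\perp$.

Define $y$ by (1), with $X=[0,w)$ and $\mu=\lambda|_X$. The orthogonal complement $U$ of $H_t(X)$ in $\mathbb K^X$ has dimension $w-N_t(w)$. Its elements, extended by zero, are orthogonal to $H_t(G)$. Hence $U\subseteq H_s(X)$, and the rank is $N_s(w)-\dim U=\varphi(w)$. The weight is $w$ by Lemma 6 (ii).

(ii) Let $\alpha$ be the top element of $Q_D$. Set $y_\alpha=1$, and let all other entries be zero. The nonzero entries of $M_{s,t}(y)$ are at the positions $(\beta,\alpha-\beta)$ with $\beta\preceq\alpha$ and $|\beta|=s$. So the rank is $\rho_D$.

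Any decomposition of $y$ annihilates the polynomials of degree below $D$. By Lemma 6 (i), it has at least $W_D$ atoms. Every subgrid with $|T_i|=\alpha_i+1$ gives a decomposition of exactly this size. There are several such subgrids, since $n(q-1)>D$. ∎

Thus, when $n(q-1)>D$ and $k\le D-q+1$, the least rank of a vector of weight at least $W_k$ is exactly $\rho_k$. We next locate the point where the rank stops approximating the weight.

**Corollary 13.** *Fix $q$ and $c>1$. For $y\in\mathbb K^{\mathcal B_{2t}}$, write $r=\operatorname{rank}M_t(y)$.*

**(i)** *If $c<q^{2/(q-1)}$, there is $\delta>0$ such that, for all large $t$ and all $n$, the condition $r\le c^t$ implies $w(y)\le(1+e^{-\delta t})r$.*

**(ii)** *If $c>q^{2/(q-1)}$, there is $\delta>0$ such that, for all large $t$ and a suitable $n$, some $y\ne0$ has $r\le c^t$ and $w(y)\ge e^{\delta t}r$.*

PROOF. (i) Choose $\lambda<2$ with $q^{\lambda/(q-1)}>c$, and put $k=\lfloor\lambda t\rfloor$. The degree of a random element of $Q_k$ is a sum of independent digits, with mean $k/2$. By Hoeffding's inequality,

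$$1-\rho_k/W_k=2\Pr[|\beta|>t]\le e^{-\Omega(t)}.$$

Also $W_k\ge q^{k/(q-1)-1}$. So for large $t$ we have $\rho_k>c^t$ and $k\le2t-q+1$, and Theorem 11 applies.

(ii) Choose $2<\lambda<4$ with $q^{\lambda/(q-1)}<c$. Put $n=\lfloor\lambda t/(q-1)\rfloor$ and $N=q^n\le c^t$. Then $|\mathcal B_{2t}|\ge N/2$, while every $y$ has $r\le|\mathcal B_t|\le e^{-\Omega(t)}N$.

The vectors of weight at most $N/20$ lie in at most $2^{0.3N}$ subspaces of dimension at most $N/20$. These cannot cover $\mathbb K^{\mathcal B_{2t}}$. This is clear for an infinite field, and follows by counting for a finite one. ∎

## 3 Relation with Moment Relaxations

Let $g$ have degree at most $d$. We say that $y$ *satisfies $g=0$* if $L_y(gf)=0$ for all $f$ of degree at most $D-d$.

**Corollary 14.** *Let $q\le d\le D$. Suppose that $y$ satisfies some equations of degree at most $d$, and that $\operatorname{rank}M_{s,t}(y)<\rho_{D-d+1}$. Then every atom of its shortest decomposition solves these equations.*

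PROOF. By Theorem 11, $|X|<W_{D-d+1}$. By Lemma 6 (i), each atom $v$ has an interpolation polynomial $f$ on $X$ of degree at most $D-d$. Then $0=L_y(gf)=\mu_vg(v)$. ∎

Hence a quadratic system has a 0/1 solution if and only if its linearization has a nonzero solution with $\operatorname{rank}M_t(y)<\binom{2t}{t}$. Guruswami, Ren and Tang [12, Section 4] prove this over finite fields for rank at most $t$. They also obtain an exponential bound for a related system in characteristic 2.

We now add positivity.

**Theorem 15.** *Let $\mathbb K=\mathbb R$, $t\ge q$ and $y\in\mathbb R^{\mathcal B_{2t}}$. Assume that $M_t(y)\succeq0$, with rank $r$.*

**(i)** *Take $s=t$ in Definition 1. If $r<\rho_k$ with $k\le2t-q+1$, then at most a fraction $\frac12(1-\rho_k/W_k)$ of the coefficients of the shortest decomposition are negative.*

**(ii)** *If $r\le W_{t+1}-3$, then $y$ is the moment sequence of a nonnegative measure on $S$ with $r$ atoms.*

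**(iii)** *If $q=2$ and $\operatorname{rank}M_s(y)<\sum_{i=0}^s\binom{t+1}{i}$ for some $1\le s<t$, then $y$ is the moment sequence of a nonnegative measure on $S$.*

PROOF. Take a shortest decomposition, with $w$ atoms. The form $\sum_v\mu_vf(v)^2$ is nonnegative on $H_t(X)$. So at least $\dim H_t(X)\ge N_t(w)$ of the $\mu_v$ are positive.

(i) At most $w-N_t(w)=(w-\varphi(w))/2$ coefficients are negative. Apply Theorem 11 and Lemma 5 (ii).

(ii) By (3), $\rho_{t+1}=W_{t+1}-2$. Theorem 11 gives $w<W_{t+1}$, so $H_t(X)=\mathbb R^X$. Hence all $\mu_v$ are positive and $r=w$.

(iii) After an affine change of each coordinate, $S=\{0,1\}^n$. Let $f\in\ker M_s(y)$, and let $p$ be a monomial of degree at most $t-s$. Then

$$L_y((pf)^2)+L_y(((1-p)f)^2)=L_y(f^2)=0.$$

Both terms are nonnegative, so $pf\in\ker M_t(y)$. It follows that $M_{s,2t-s}(y)$ has the same rank as $M_s(y)$. For the pair $(s,2t-s)$, we have $\rho_{t+1}=\sum_{i=0}^s\binom{t+1}{i}$. Thus $w<2^{t+1}$, and we conclude as in (ii). ∎

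For $q=2$ and $t\ge2$, parts (ii) and (iii) improve the rank condition of [17, Theorem 35]. The example given there for its optimality has $s=t=1$.

The next result shows that, on equally spaced grids, these two parts are optimal. So is Corollary 14 for $D=2t$ and $q\le d\le t$, even under positivity. For $q=2$ and $k=2t$, the construction is Grigoriev's knapsack example [10]. Related symmetric constructions appear in [15].

**Proposition 16.** *Let $S=\{0,\dots,q-1\}^n\subset\mathbb R^n$ and $t<k\le\min(2t,n(q-1))$, with $2t\ge q$. Put $d=2t+1-k$ and*

$$g(x)=\prod_{j=k-t}^{t}\Big(j+\tfrac12-\sum_ix_i\Big).$$

*Some $y\in\mathbb R^{\mathcal B_{2t}}$ with $y_0=1$ and $M_t(y)\succeq0$ satisfies the equation $g=0$, which has degree $d$ and no solution in $S$. This $y$ has no representing measure on $S$. For each $1\le s\le t$, the rank of $M_{s,2t-s}(y)$ is at most the number $\rho_k$ of the pair $(s,2t-s)$.*

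PROOF. First work on $\{0,1\}^k$, with $g$ given by the same formula. Put $\mu(z)=(-1)^{|z|+k-t}/g(z)$. This weight is negative exactly when

$$|z|\in\{k-t-1,k-t-3,\dots\}\cup\{t+2,t+4,\dots\}.$$

Complementing the points of the second family shows that there are $\nu=\dim H_{k-t-1}$ negative weights.

The alternating sum over the cube of a polynomial of degree below $k$ vanishes. Hence $\sum\mu gf=0$ whenever $\deg f\le2t-d$. So $K=gH_{k-t-1}$ is a $\nu$-dimensional subspace of $H_t$ that is orthogonal to $H_t$.

If some $f\in H_t$ had $\sum\mu f^2<0$, the form would be nonpositive on $K+\mathbb Rf$. But this space has dimension $\nu+1$, so it contains a nonzero function vanishing at all points of negative weight. This contradiction shows that the form is nonnegative on $H_t$.

For a monomial $p$ of degree at most $t$, both $p$ and $1-p$ are idempotent. Thus $0\le\sum\mu p\le\sum\mu$. If $\sum\mu$ were zero, the moment matrix would vanish. This is impossible, since $k\le2t$ and $\mu\ne0$. We may therefore normalize $\sum\mu=1$.

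Let $\alpha$ be the top element of $Q_k$. Split the $k$ coordinates into blocks of sizes $\alpha_i$, and push $\mu$ forward to $Q_k\subseteq S$ by summing each block. The resulting $y$ has $M_t(y)\succeq0$ and satisfies $g=0$. Its rank is at most

$$\dim H_s(Q_k)-\dim gH_{s-d}(Q_k),$$

which equals $\rho_k$ by (3). Finally, $d\le t$ gives $L_y(g^2)=0$, whereas $g^2>0$ on $S$. ∎

## 4 Multiplication Tests for Reed–Muller Codes

Let $\mathbb K=\mathbb F_q$ and $S=\mathbb F_q^n$. To test whether $F:S\to\mathbb F_q$ has degree at most $d$, the test of [7], [13] picks a uniformly random polynomial $P$ of degree at most $e$. It accepts if the function $FP$ has degree at most $d+e$.

**Corollary 17.** *Assume that $d\ge0$, $D=n(q-1)-d-1\ge q$ and $1\le e<D$, and take $\{s,t\}=\{e,D-e\}$. Let $F$ have Hamming distance $w$ from the polynomials of degree at most $d$. The test accepts with probability at most*

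$$q^{-\varphi(w)}\quad\text{if }w\le W_D/q,\qquad\qquad q^{-\rho_D}\quad\text{if }w\ge W_D/q.$$

*The first bound is attained for every $w\le W_D/q$. The second is attained for $w=W_D/q$ and for $w=W_D$.*

PROOF. Put $y_\beta=\sum_vF(v)v^\beta$ for $\beta\in\mathcal B_D$. Every $y$ arises in this way. The Reed–Muller codes of orders $d$ and $D$ are dual, so $w(y)=w$. Likewise, the test accepts exactly when $FP$ is orthogonal to all polynomials of degree at most $D-e$. This has probability $q^{-\operatorname{rank}M_{s,t}(y)}$. Apply Lemma 6 (iii), Theorem 11 and Proposition 12. ∎

In the setting of [7], distance at least $2^{D/2}$ thus forces rank above $2^{D/2-1}$, instead of $\Omega(2^{D/4})$. In the setting of [11], distance at least $3^{t-1}$ forces rank of order at least $3^t/\sqrt t$, instead of $3^{t/9}$.

We end with a question that our method leaves open. On the cube, suppose that $y_0=1$, $M_t(y)\succeq0$ and $\operatorname{rank}M_t(y)<\binom{2t}{t}$. Must the moments of degree at most 2 be those of a probability measure? Theorem 11 supplies few atoms, but some of their coefficients may be negative. Proposition 16 with $k=2t$ shows that no larger bound could work.
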